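# A Sharp Exponential Inequality for Marked Point Processes under Nested Partitioning Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the supremum of a family of stochastic integrals of predictable functions with respect to a non-explosive compensated marked point process. The index set carries nested finite partitions whose cells have brackets of prescribed size. We bound the expected supremum by the $L^1$ size of the finest brackets plus an explicit functional, which is at most $\sqrt2$ times the entropy integral. For integrands bounded above, we prove a Bennett inequality beyond the same level, uniformly in time. The functional is asymptotically attained for every entropy profile, the constant $\sqrt2$ is optimal, and our general tail bound has the best possible exponent in the limit of small jumps. Without nesting, the constant is at most $1.76$. Under the entropy bound $\log\alpha+\beta/\varepsilon^2$ of Li and Song, with bounded integrands, compensator mass at most $b$ and nested brackets of size $\varepsilon\sqrt b$, the largest possible expected supremum is $(1+o(1))\sqrt{\beta b/2}\,\log b$. We apply the results to empirical processes and maximum likelihood estimation.

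**Keywords:** marked point processes; partitioning entropy; bracketing; Bennett's inequality; optimal constants

**MSC:** 60E15; 60G55

## 1. Introduction

Many arguments in statistics require a bound on a whole family of martingales at once. A standard approach is to partition the family at several scales and enclose each cell in a small bracket. This paper determines how large the supremum can be when the partitions are nested and only the numbers of cells and the sizes of the brackets are known.

For independent observations, the basic method is the chaining with adaptive truncation of Ossiander [1]. Versions with explicit constants are due to Massart [2] and to van de Geer and Lederer [3], and a generic chaining version is due to Talagrand [4]. For i.i.d. data, the inequality of Bousquet [5] then gives a Bennett tail above the mean.

For point processes, van de Geer [6] proved a uniform exponential inequality under bracketing entropy, and Nishiyama [7,8] proved maximal inequalities under partitioning entropy. Other results use different hypotheses. Reynaud-Bouret [9] compared the supremum with its own compensator. Wang, Lin and Su [10] used two metrics on the index set. Block, Dagan and Rakhlin [11] used pathwise distances for dyadic martingales. Li and Song [12] stated an exponential inequality for partitions with at most $\alpha e^{\beta/\varepsilon^2}$ cells. When the compensator has mass $b$, it concerns deviations of order at least $b^{7/4}$. To our knowledge, the optimal constants in bracketing inequalities of this kind have not been identified.

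For nested partitions, we prove an inequality whose entropy term is at most $\int\sqrt{2\log N(\varepsilon)}\,d\varepsilon$, and we give matching Poisson examples. The expectation bound needs no boundedness, and the tail bound needs only an upper bound on the integrands. The compensator may have jumps, so discrete time is included. The theorem of Li and Song follows from the case of a single cell. With a bracket condition, which cannot be omitted, the level $b^{7/4}$ drops to $(1+o(1))\sqrt{\beta b/2}\,\log b$.

The proof replaces adaptive truncation by one nonnegative local martingale that dominates an iterated $\ell^p$ norm of exponential processes. Such iterated norms are familiar from the generalized random energy model [13], which also underlies our examples. Related multilevel potentials and algorithms are used in learning theory [14–16], and rate–distortion integrals similar in spirit to our functional appear in [17]. The new step is Lemma 1: by the two-point logarithmic Sobolev inequality, changing the exponent $p$ inside a bracket costs only a multiple of its squared Hellinger width.

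Section 2 fixes the notation and recalls earlier results. Section 3 contains the main theorem, its optimality and the proofs. Section 4 treats two applications, and Section 5 lists what remains open.

## 2. Mathematical Materials and Methods

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathsf P)$ satisfying the usual conditions. Let $(T_n,\xi_n)_{n\ge1}$ be an adapted marked point process with distinct positive times and finitely many points in every bounded interval. The marks are real; by Borel isomorphism, any Borel subset of a Polish space may be used instead. Write $\mu$ for its counting measure and $\nu$ for the compensator of $\mu$. No continuity of $\nu$ is assumed.

For a predictable function $V$, put $V*\mu_t=\int_0^t\int V\,d\mu$, and define $V*\nu_t$ likewise. Fix $T>0$ and real predictable functions $W^g$, $g\in\mathcal G$, with $|W^g|*\nu_T<\infty$ outside a common null set. We study
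$$
X_t^g=W^g*(\mu-\nu)_t,\qquad Z=\sup_{t\le T}\sup_{g\in\mathcal G}X_t^g .
$$
Probabilities and expectations of non-measurable quantities are outer ones.

A *bracketed partition* of $\mathcal G$ is a finite partition in which each cell $A$ comes with real predictable functions $L_A,U_A$ such that $L_A\le W^g\le U_A$ for $g\in A$. The *width* of $A$ is $D_A=U_A-L_A$. For a countable, pointwise bounded family, one may take $D_A=\sup_{g,g'\in A}|W^g-W^{g'}|$, which is the quantity used in [7,12].

A *decreasing series* is a family $\{\Pi(\varepsilon)\}_{0<\varepsilon\le\Delta}$ of finite partitions whose cardinalities $N_\Pi(\varepsilon)$ increase from $N_\Pi(\Delta)=1$ to infinity as $\varepsilon\downarrow0$. For countable $\mathcal G$, Nishiyama [7, Theorem 2.5] proved the following.

**Theorem 1.** *Let $\overline W=\sup_g|W^g|$, and suppose that $\overline W*\nu$ is locally integrable. For $a,a'>0$, let $\Omega_0$ be the event on which $\overline W^2*\nu_T\le a'$ and $D_A^2*\nu_T\le a^2\varepsilon^2$ for all rational $\varepsilon$ and all $A\in\Pi(\varepsilon)$. Then, for a universal constant $c_1$,*
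$$
\mathsf E\Big[\mathbf 1_{\Omega_0}\sup_{t\le T}\sup_{g,g'}|X^g_t-X^{g'}_t|\Big]\le c_1\Big(a\int_0^\Delta\sqrt{\log(1+N_\Pi(\varepsilon))}\,d\varepsilon+\frac{a'}{a\Delta}\Big).
$$

The main theorem of Li and Song [12] is as follows. We read their condition $\nu([0,T]\times\mathbb R)=O_{a.s.}(b_T)$ as a deterministic bound.

**Theorem 2.** *Assume that $\nu$ is continuous in time, $\nu([0,T]\times\mathbb R)\le b$ and $|W^g|\le\kappa$. Assume that some decreasing series satisfies*
$$
N_\Pi(\varepsilon)\le\alpha\exp(\beta/\varepsilon^2)\tag{1}
$$
*with $\alpha>1$ and $\beta>0$. Let $u\in(0,1)$ satisfy*
$$
\sqrt\beta\log(b/a)+(b-a)\sqrt{\log\alpha}\le b^{3/2}u^2/c_3,\qquad a=\min(b^2u/c_2,\,b/4).
$$
*Then $\mathsf P(\sup_g|X_T^g|\ge b^2u)\le c_4\exp(-b^2u/c_5)$. Here $c_2,\dots,c_5$ are constants.*

Since $a\le b/4$, the condition on $u$ forces $b^2u$ to be at least of order $b^{7/4}$. Theorem 2 does not relate the partitions to the integrands, and without such a relation no bound below order $b$ is possible. To see this, take a Poisson process with uniform marks in $[0,1]$, and let the integrands be the indicators of finite sets. The supremum is the number of points, yet every infinite index set has partitions satisfying (1). We therefore control the widths, as in Theorem 1.

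We use three standard facts.

**(F1)** If $V$ is predictable and $|V|*\nu_t<\infty$ a.s. for all $t$, then $V*(\mu-\nu)$ is a local martingale [18, I.3.10 and II.1.8]. This applies to bounded $V$. A nonnegative local martingale with $M_0\le1$ satisfies $\mathsf EM_T\le1$ and $\mathsf P(\sup_tM_t\ge e^x)\le e^{-x}$.

**(F2)** If a random variable $Y$ takes two values $y_0,y_1>0$, then
$$
\mathsf E[Y\log Y]-\mathsf EY\log\mathsf EY\le\tfrac12(\sqrt{y_1}-\sqrt{y_0})^2 .
$$
This is the two-point logarithmic Sobolev inequality [19, Theorem A.2]. For weights $q$ and $1-q$, its optimal constant is $q(1-q)\log(q/(1-q))/(2q-1)$. This is at most $\sqrt{q(1-q)}\le1/2$, because the logarithmic mean dominates the geometric mean.

**(F3)** A simple symmetric random walk satisfies $\log\mathsf P(S_n\ge t\sqrt n)\sim-t^2/2$ when $t\to\infty$ and $t=o(\sqrt n)$ [20, Theorem 3.7.1].

## 3. Main Result and Its Proof

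A *profile* consists of an integer $K\ge0$ and numbers
$$
0\le H_0\le\dots\le H_K,\qquad \delta_0\ge\dots\ge\delta_{K-1}>\delta_K=0 .
$$
Fix a profile, numbers $\sigma>0$ and $r\ge0$, and an event $\Omega_0\in\mathcal F$.

**Condition (P).** There are bracketed partitions $\Pi_0,\dots,\Pi_K$ of $\mathcal G$ with $\log|\Pi_k|\le H_k$ such that, on $\Omega_0$,

- $(W^g)^2*\nu_T\le\sigma^2$ for all $g\in\mathcal G$;
- $D_A^2*\nu_T\le\delta_k^2$ for all $A\in\Pi_k$ and $k<K$;
- $D_B*\nu_T\le r$ for all $B\in\Pi_K$.

The partitions are *nested* if each $\Pi_{k+1}$ refines $\Pi_k$. Define
$$
F(p)=\min_{0\le k\le K}\Big(H_k+\frac{p^2\delta_k^2}{8}\Big),\qquad \Gamma(\lambda)=\int_\lambda^\infty\frac{F(p)}{p^2}\,dp .
$$
When $H_0=0$, put $H(\varepsilon)=\min\{H_k:\delta_k\le\varepsilon\}$ and
$$
J=\int_0^{\delta_0}\sqrt{2H(\varepsilon)}\,d\varepsilon=\sum_{k=1}^K(\delta_{k-1}-\delta_k)\sqrt{2H_k}.
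$$
Finally, let $\ell(u)=(1+u)\log(1+u)-u$ and, for $\kappa>0$, $\psi(\lambda)=(e^{\lambda\kappa}-1-\lambda\kappa)/\kappa^2$.

**Theorem 3.** *Assume (P). In (a)–(c), assume that the partitions are nested.*

*(a) If $W^g\le\kappa$ for all $g$, then for all $\lambda,x>0$,*
$$
\mathsf P\Big(\Omega_0\cap\Big\{Z\ge r+\frac{x+(\sigma^2+2\kappa r)\psi(\lambda)}{\lambda}+e^{\lambda\kappa/2}\,\Gamma\big(\lambda e^{\lambda\kappa/2}\big)\Big\}\Big)\le e^{-x}.\tag{2}
$$

*(b) Suppose that $W^g\le\kappa$ for all $g$ and $H_0=0$. Let $\gamma\ge\Gamma(0)$, for example $\gamma=J$, and put $v=\sigma^2+\kappa(\gamma+2r)$. Then for $y>0$,*
$$
\mathsf P\big(\Omega_0\cap\{Z\ge r+\gamma+y\}\big)\le\exp\Big\{-\frac v{\kappa^2}\,\ell\Big(\frac{\kappa y}v\Big)\Big\}.\tag{3}
$$
*The right side is at most $e^{-x}$ for $y=\sqrt{2vx}+\kappa x/3$.*

*(c) If $H_0=0$ and $\mathsf P(\Omega_0)=1$, then, with no boundedness assumption,*
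$$
\mathsf E\sup_gX_T^g\le r+\Gamma(0)\le r+J .\tag{4}
$$

*(d) If the partitions are not nested, (b) and (c) hold with $\Gamma(0)$ and $J$ multiplied by $2/\log5<1.25$.*

Under the entropy bound (1), this gives the following.

**Corollary 1.** *Let $|W^g|\le\kappa$ and $b>\beta/(4\kappa^2)$. Let $\Pi(\varepsilon)$, $0<\varepsilon<2\kappa$, be nested bracketed partitions satisfying (1). Suppose that, on $\Omega_0$, we have $\nu([0,T]\times\mathbb R)\le b$ and $D_A^2*\nu_T\le b\varepsilon^2$ for all $\varepsilon$ and $A\in\Pi(\varepsilon)$. Put*
$$
\Lambda=\sqrt{\frac{\beta b}2}\,\log\frac{4\kappa^2b}{\beta}+\frac52\sqrt{\beta b}+\kappa\sqrt{8b\log\alpha}.
$$
*Then for $x>0$,*
$$
\mathsf P\Big(\Omega_0\cap\Big\{\sup_{t\le T}\sup_g|X_t^g|\ge\Lambda+\sqrt{2(\kappa^2b+2\kappa\Lambda)x}+\frac{\kappa x}3\Big\}\Big)\le2e^{-x}.
$$
*If $\mathsf P(\Omega_0)=1$, then also $\mathsf E\sup_gX^g_T\le\Lambda$. Without nesting, both statements hold with $1.25\Lambda$ in place of $\Lambda$.*

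We next state the optimality of these bounds. Write $(\mathrm P_n)$ for (P) with $H_k,\delta_k^2,\sigma^2$ and $r$ all multiplied by $n$. This multiplies $\Gamma$ by $n$. For $x>0$, put
$$
Q(x)=r+\min_{\lambda>0}\Big\{\frac x\lambda+\frac{\lambda\sigma^2}2+\Gamma(\lambda)\Big\}.
$$
Let $y>Q(x)$. By (2) and continuity at $\kappa=0$, there is $\kappa>0$ such that, for every $n$, nested $(\mathrm P_n)$ and $W^g\le\kappa$ imply
$$
\mathsf P(\Omega_0\cap\{Z\ge ny\})\le e^{-nx}.
$$
The next theorem shows that $Q(x)$ is the exact threshold. A *Poisson model* means a Poisson process with deterministic integrands, nested partitions and $\Omega_0=\Omega$.

**Theorem 4.** *Fix $\kappa>0$, any profile, and any $\sigma>0$ and $r\ge0$.*

*(a) If $x>0$ and $y<Q(x)$, then for all large $n$ some Poisson model with $|W^g|\le\kappa$ satisfies $(\mathrm P_n)$ and $\mathsf P(\sup_gX_T^g\ge ny)>e^{-nx}$.*

*(b) If $H_0=0$, $\sigma\ge\delta_0/2$ and $y<r+\Gamma(0)$, then for all large $n$ some Poisson model with $|W^g|\le\kappa$ satisfies $(\mathrm P_n)$ and $\mathsf E\sup_gX^g_T\ge ny$.*

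*(c) For all $\alpha>1$ and $\beta>0$, a single Poisson model satisfies the assumptions of Corollary 1 with $b=T$ for all large $T$, and*
$$
\mathsf E\sup_gX_T^g=(1+o(1))\sqrt{\beta T/2}\,\log T\qquad(T\to\infty).
$$
*In particular, $J$ in (4) cannot be replaced by $\zeta J$ for any $\zeta<1$.*

**Remark 1.** Under the assumptions of Theorem 2, take $K=0$, $H_0=0$, the bracket $[-\kappa,\kappa]$, $\sigma^2=\kappa^2b$ and $r=2\kappa b$. Applying (3) to $\pm W^g$ gives
$$
\mathsf P\big(\sup_g|X_T^g|\ge2\kappa b+y\big)\le2\exp\{-5b\,\ell(y/(5\kappa b))\}.
$$
At the levels $b^2u$ allowed in Theorem 2, the exponent has order $b^2u\log b$ as $b\to\infty$. Thus Theorem 2 follows, with a better exponent, from the case of one cell.

**Remark 2.** For a single integrand and continuous $\nu$, (3) is the point process form of Freedman's inequality [21]. In general it has the shape of Bousquet's inequality [5], with $r+\gamma$ in place of the mean. If $H_0=0$ and the ratios $(H_k-H_{k-1})/(\delta_{k-1}^2-\delta_k^2)$ are finite and increasing, direct integration gives
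$$
\Gamma(0)=\sum_{k=1}^K\sqrt{\tfrac12(\delta_{k-1}^2-\delta_k^2)(H_k-H_{k-1})}.
$$
This is the ground state formula of the generalized random energy model [13].

The proof of Theorem 3 starts with a deterministic lemma. For $0<l\le f\le u$ and $p\ge1$, define
$$
C_p(f;l,u)=l+(u-l)\frac{f^p-l^p}{u^p-l^p},
$$
with $C_p(f;l,u)=l$ when $l=u$. This is an affine function of $f^p$, and $C_1(f;l,u)=f$.

**Lemma 1.** *(i) If $0<l'\le l$ and $u\le u'$, then $C_p(f;l,u)\ge C_p(f;l',u')$.*

*(ii) If $1\le p\le p'$, then $C_p(f;l,u)\le C_{p'}(f;l,u)+\frac12(p'-p)(\sqrt u-\sqrt l)^2$.*

**Proof.** The number $C_p(f;l,u)$ is the value at $f^p$ of the chord of the concave function $s\mapsto s^{1/p}$ over $[l^p,u^p]$. A chord over a larger interval lies lower. This proves (i).

For (ii), assume $l<u$ and define $q=q(p)\in[0,1]$ by $f^p=qu^p+(1-q)l^p$. Differentiating in $p$ and using (F2), we get
$$
-p\,q'(p)(u^p-l^p)=qu^p\log u^p+(1-q)l^p\log l^p-f^p\log f^p\le\tfrac12(u^{p/2}-l^{p/2})^2 .
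$$
Put $s=\frac14\log(u/l)$. Since $C_p=l+(u-l)q$ and $\tanh(ps)\le p\tanh s$,
$$
-\frac{\partial C_p}{\partial p}\le\frac{u-l}{2p}\tanh(ps)\le\frac{u-l}2\tanh s=\tfrac12(\sqrt u-\sqrt l)^2 .
$$
Integrating from $p$ to $p'$ proves (ii). □

A *schedule* on a finite set $I$ assigns to each $p>0$ a partition $\mathcal A^p$ of $I$ and positive weights $w^p$ on its cells with sum at most one. We require it to be piecewise constant in $p$ with finitely many pieces. The partitions must refine as $p$ increases and consist of singletons for large $p$. Write $A^p(i)$ for the cell containing $i$.

**Proposition 1.** *Let $V^i$, $i\in I$, be finitely many real predictable functions with $e^{V^i}*\nu_t<\infty$ a.s. for all $t$. For $A\subset I$, put*
$$
\rho_A=\Big(\max_{i\in A}e^{V^i/2}-\min_{i\in A}e^{V^i/2}\Big)^2 .
$$
*For every schedule there is a positive local martingale $M$ with $M_0\le1$ such that, almost surely, for all $i$ and $t$,*
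$$
V^i*\mu_t-(e^{V^i}-1)*\nu_t\le\log M_t+\int_1^\infty\Big(\frac1{p^2}\log\frac1{w^p(A^p(i))}+\frac12\rho_{A^p(i)}*\nu_t\Big)dp .\tag{5}
$$

**Proof.** Choose $1=p_0<\dots<p_n<p_{n+1}=\infty$ so that the schedule equals $(\mathcal A_j,w_j)$ on $(p_j,p_{j+1})$. Then $\mathcal A_n$ consists of singletons. Let $A_j(i)$ be the cell of $\mathcal A_j$ containing $i$. Cells at different levels are treated as different nodes. For $A\in\mathcal A_j$, sums over $B\subset A$ run over $B\in\mathcal A_{j+1}$.

For $z\in\mathbb R^I$, put $S_{\{i\}}(z)=e^{z_i}$ at level $n$, and define
$$
S_A(z)=\Big(\sum_{B\subset A}S_B(z)^{p_{j+1}}\Big)^{1/p_{j+1}}\quad(A\in\mathcal A_j,\ j<n),\qquad \Psi(z)=\sum_{A\in\mathcal A_0}S_A(z).
$$
The function $\Psi$ is smooth and increasing in each coordinate. It is convex, since an $\ell^p$ norm of nonnegative convex functions is convex. Also $\Psi(z)\ge e^{z_i}$ for every $i$, and $\Psi(z+s\mathbf 1)=e^s\Psi(z)$.

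*Step 1: the initial value.* Put
$$
z_i^0=\sum_{j=0}^n\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big)\log w_j(A_j(i)).
$$
We claim that $\Psi(z^0)\le1$. For $A\in\mathcal A_j$, let $\tilde S_A$ be the value of $S_A$ when the terms of levels less than $j$ are deleted from $z^0$. At level $n$ we have $\tilde S_A^{p_n}=w_n(A)$. For $j<n$ and $a=p_j/p_{j+1}$, homogeneity and the weighted arithmetic–geometric mean inequality give
$$
\tilde S_A^{p_j}=w_j(A)^{1-a}\Big(\sum_{B\subset A}\tilde S_B^{p_{j+1}}\Big)^a\le(1-a)w_j(A)+a\sum_{B\subset A}\tilde S_B^{p_{j+1}} .
$$
By backward induction, $\sum_{A\in\mathcal A_j}\tilde S_A^{p_j}\le1$ for all $j$. The case $j=0$ is the claim.

*Step 2: one jump.* Let $V=(V^i)_{i\in I}$, and define the predictable vector $c$ by
$$
c_i=e^{V^i}-1+\frac12\sum_{j<n}(p_{j+1}-p_j)\rho_{A_j(i)} .
$$
We claim that, at every $(\omega,t,x)$ and for every $z$,
$$
\Psi(z+V)-\Psi(z)\le\langle\nabla\Psi(z),c\rangle .\tag{6}
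$$
Let $l_A$ and $u_A$ be the minimum and maximum of $e^{V^i}$ over $i\in A$. Put $f_A=S_A(z+V)/S_A(z)$, which lies in $[l_A,u_A]$. For $A\in\mathcal A_j$ with $j<n$, the numbers $\pi_B=(S_B(z)/S_A(z))^{p_{j+1}}$, $B\subset A$, sum to one, and
$$
f_A^{p_{j+1}}=\sum_{B\subset A}\pi_Bf_B^{p_{j+1}},\qquad \nabla\log S_A(z)=\sum_{B\subset A}\pi_B\nabla\log S_B(z).\tag{7}
$$
Define $d_{\{i\}}=e^{V^i}$ at level $n$, and recursively
$$
d_A=\sum_{B\subset A}\pi_Bd_B+\tfrac12(p_{j+1}-p_j)\rho_A .
$$
We show by backward induction that $d_A\ge C_{p_j}(f_A;l_A,u_A)$ for $A\in\mathcal A_j$. Equality holds at level $n$. For $j<n$, the induction hypothesis, Lemma 1(i) and the first identity in (7) give
$$
\sum_{B\subset A}\pi_Bd_B\ge\sum_{B\subset A}\pi_BC_{p_{j+1}}(f_B;l_A,u_A)=C_{p_{j+1}}(f_A;l_A,u_A).
$$
Lemma 1(ii) completes the induction. Since $p_0=1$, we obtain $d_A\ge f_A$ for $A\in\mathcal A_0$.

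By the second identity in (7), $\nabla\log S_A(z)$ is the probability vector obtained by multiplying the weights $\pi_B$ along the branches. Hence, for $A\in\mathcal A_0$,
$$
\langle\nabla\log S_A(z),c\rangle=d_A-1\ge f_A-1 .
$$
Multiplying by $S_A(z)$ and summing over $A\in\mathcal A_0$ proves (6).

*Step 3: the local martingale.* Put
$$
R_t=z^0+V*\mu_t-c*\nu_t,\qquad R_t'=R_{t-}-\int c(t,x)\,\nu(\{t\},dx),
$$
and $G(t,x)=\Psi(R'_t+V(t,x))-\Psi(R'_t)$. The process $R'$ is predictable and pathwise bounded on bounded intervals. Moreover $|G|\le\Psi(R')(1+\sum_ie^{V^i})$. By (F1),
$$
M=\Psi(z^0)+G*(\mu-\nu)
$$
is a local martingale.

Let $\nu^c$ be the restriction of $\nu$ to the times $s$ with $\nu(\{s\}\times\mathbb R)=0$. At these times $R_s'=R_{s-}$. The change of variables formula for finite variation paths gives
$$
\Psi(R_t)=\Psi(z^0)+G*\mu_t-\langle\nabla\Psi(R'),c\rangle*\nu^c_t+\sum_{s\le t}\big(\Psi(R_s')-\Psi(R_{s-})\big).
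$$
By convexity, the summand at time $s$ is at most $-\int\langle\nabla\Psi(R_s'),c(s,x)\rangle\,\nu(\{s\},dx)$. Applying (6) with $z=R'_s$, we conclude that
$$
e^{R_t^i}\le\Psi(R_t)\le\Psi(z^0)+G*\mu_t-\langle\nabla\Psi(R'),c\rangle*\nu_t\le M_t .
$$
Taking logarithms gives (5). □

We also need two properties of $\Gamma$. Let $k(p)$ be the largest index attaining the minimum in $F(p)$. Since the $\delta_k$ are nonincreasing, $k(p)$ is nondecreasing. It equals $K$ for large $p$.

**Lemma 2.** *Assume $H_0=0$.*

*(i) $\Gamma(0)\le J$.*

*(ii) There are indices $k_0\le\dots\le k_{n-1}<k_n=K$ with $H_{k_0}=0$ such that the functional $\tilde\Gamma$ of the profile $\tilde H_j=\sum_{i\le j}H_{k_i}$, $\tilde\delta_j=\delta_{k_j}$ satisfies $\tilde\Gamma(0)\le(2/\log5)\Gamma(0)$.*

**Proof.** (i) The function $H(\varepsilon)$ is nonincreasing and right-continuous. Let $\tau(p)$ be the least $\varepsilon\ge0$ with $H(\varepsilon)\le p^2\varepsilon^2/8$. Then $F(p)\le p^2\tau(p)^2/4$. For $\varepsilon>0$, we have $\varepsilon<\tau(p)$ exactly when $p<\sqrt{8H(\varepsilon)}/\varepsilon$. By Fubini's theorem,
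$$
\Gamma(0)\le\int_0^\infty\frac{\tau(p)^2}4\,dp=\int_0^\infty\frac\varepsilon2\cdot\frac{\sqrt{8H(\varepsilon)}}{\varepsilon}\,d\varepsilon=J .
$$

(ii) If $H_K=0$, take $n=0$. Otherwise, for $s\in[0,1)$ and $j\in\mathbb Z$, put $t_j=5^{j+s}$. Then
$$
\int_0^1\sum_{j\in\mathbb Z}\frac{F(2t_j)}{t_j}\,ds=\frac1{\log5}\int_0^\infty\frac{F(2t)}{t^2}\,dt=\frac{2\Gamma(0)}{\log5}.
$$
Fix $s$ for which the sum is at most this average, and put $k_j=k(2t_j)$. Since $H_{k(p)}\le F(p)\to0$ as $p\downarrow0$, we can shift the index $j$ so that $H_{k_0}=0$. Let $n\ge1$ be the first index with $k_n=K$.

In the minimum defining $\tilde\Gamma$, use index $0$ on $(0,t_1)$, index $j$ on $(t_j,t_{j+1})$ for $1\le j<n$, and index $n$ on $(t_n,\infty)$. This gives
$$
\tilde\Gamma(0)\le\frac{t_1\delta_{k_0}^2}8+\sum_{j=1}^n\Big(\frac{H_{k_j}}{t_j}+\frac{t_j\delta_{k_j}^2}2\Big).
$$
The $j$th summand equals $F(2t_j)/t_j$. The first term equals $\sum_{j\le0}t_j\delta_{k_0}^2/2$, which is at most $\sum_{j\le0}F(2t_j)/t_j$ because $\delta_{k_j}\ge\delta_{k_0}$ for $j\le0$. □

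**Proof of Theorem 3.** (a) Replace each $U_A$ by its minimum with $\kappa$ and with the upper brackets of the ancestors of $A$. Replace $L_A$ by its maximum with their lower brackets. Condition (P) is preserved, and the brackets are now nested.

Let $I=\Pi_K$, and regard every cell as a subset of $I$. For $A\subset I$, put $O_A=\max_{B\in A}U_B-\min_{B\in A}U_B$. Then $O_A\le D_A$ for every cell $A$, and $O_A=0$ at level $K$.

Take $V^B=\lambda U_B$ and $\bar\lambda=\lambda e^{\lambda\kappa/2}$. The mean value theorem gives $\rho_A\le\bar\lambda^2O_A^2/4$. Given a schedule on $I$, apply Proposition 1 to the rescaled schedule $p\mapsto(\mathcal A^{\bar\lambda p},w^{\bar\lambda p})$. After a change of variables we obtain, for $t\le T$,
$$
\lambda U_B*\mu_t-(e^{\lambda U_B}-1)*\nu_t\le\log M_t+\bar\lambda\,\Gamma_B(\bar\lambda),
$$
where
$$
\Gamma_B(s)=\int_s^\infty\Big(\frac1{p^2}\log\frac1{w^p(A^p(B))}+\frac18O^2_{A^p(B)}*\nu_T\Big)dp .
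$$

Let $g\in B$. The function $(e^y-1-y)/y^2$ is increasing, and $W^g\le U_B\le\kappa$. Therefore
$$
e^{\lambda U_B}-1-\lambda W^g\le\psi(\lambda)U_B^2+\lambda D_B\le\psi(\lambda)\big((W^g)^2+2\kappa D_B\big)+\lambda D_B .
$$
Since $W^g*\mu_t\le U_B*\mu_t$, it follows that, almost surely on $\Omega_0$, for all $t\le T$, $B\in\Pi_K$ and $g\in B$,
$$
\lambda X_t^g\le\log M_t+\lambda r+(\sigma^2+2\kappa r)\psi(\lambda)+\bar\lambda\,\Gamma_B(\bar\lambda).\tag{8}
$$
Choose $\mathcal A^p=\Pi_{k(p)}$ with uniform weights. Then $\Gamma_B\le\Gamma$ on $\Omega_0$, and (F1) gives (2).

(b) We have $\bar\lambda\le(e^{\lambda\kappa}-1)/\kappa=\lambda+\kappa\psi(\lambda)$, and $\Gamma_B(\bar\lambda)\le\gamma$ on $\Omega_0$. Thus (8) yields
$$
\lambda(X_t^g-r-\gamma)\le\log M_t+v\psi(\lambda).\tag{9}
$$
By (F1), the probability in (3) is at most $\exp\{v\psi(\lambda)-\lambda y\}$. Taking $\lambda=\kappa^{-1}\log(1+\kappa y/v)$ proves (3). The last assertion is the usual consequence of $\psi(\lambda)\le\lambda^2/(2-2\lambda\kappa/3)$ for $\lambda<3/\kappa$. Lemma 2(i) allows $\gamma=J$.

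(c) First suppose that $W^g\le\kappa$. Take $t=T$ and $\gamma=\Gamma(0)$ in (9). Since $\log M_T\le M_T-1$ and $\mathsf EM_T\le1$,
$$
\mathsf E\sup_gX_T^g\le r+\Gamma(0)+v\psi(\lambda)/\lambda .
$$
Letting $\lambda\downarrow0$ gives (4).

In general, the family $W^g\wedge\kappa$ satisfies (P) with truncated brackets. Let $U$ and $D$ be the upper bracket and the width of the single cell of $\Pi_0$. Then
$$
\mathsf E\sup_gX^g_T\le r+\Gamma(0)+\mathsf E\big[(U-\kappa)_+*\mu_T\big].
$$
The last term equals $\mathsf E[(U-\kappa)_+*\nu_T]$. For $\kappa\ge2$ and any fixed $g$, we have $(U-\kappa)_+\le(W^g)^2+\min(D,D^2)$, which is integrable by (P). Dominated convergence as $\kappa\to\infty$ proves (4).

(d) Take the indices from Lemma 2(ii). Let $\tilde\Pi_j$ be the common refinement of $\Pi_{k_0},\dots,\Pi_{k_j}$, and give each cell the bracket of the cell of $\Pi_{k_j}$ that contains it. These partitions are nested and satisfy (P) for the new profile. Apply (b) and (c) to them. □

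We pass to continuous families of partitions as follows. Let $\mathcal H\ge0$ be a finite nonincreasing function, and let $\delta=\varepsilon_0>\dots>\varepsilon_K=\eta>0$ be a grid. Consider the profile with $H_0=0$, $H_k=\mathcal H(\varepsilon_k)$ for $k\ge1$, and $\delta_k=\varepsilon_k\sqrt b$ for $k<K$. As the mesh tends to zero, convergence of Riemann sums gives
$$
J\longrightarrow\sqrt{2b}\int_0^\delta\sqrt{\mathcal H(\varepsilon\vee\eta)}\,d\varepsilon .\tag{10}
$$

**Proof of Corollary 1.** Use (10) with $\mathcal H(\varepsilon)=\log\alpha+\beta/\varepsilon^2$, $\delta=2\kappa$ and $\eta=\sqrt{\beta/b}$. Take $\Pi_0=\{\mathcal G\}$ with bracket $[-\kappa,\kappa]$, and $\Pi_k=\Pi(\varepsilon_k)$ for $k\ge1$. By the Cauchy–Schwarz inequality, (P) holds with $\sigma^2=\kappa^2b$ and $r=b\eta=\sqrt{\beta b}$. The limit in (10) is at most
$$
\kappa\sqrt{8b\log\alpha}+\sqrt{2\beta b}\,\big(1+\log(2\kappa/\eta)\big).
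$$
Since $1+\sqrt2<5/2$, we have $r+J\le\Lambda$ for a fine enough grid. Apply Theorem 3 to $W^g$ and to $-W^g$. □

Inequality (8) also allows widths that vary from cell to cell. This gives a martingale version of Talagrand's bracketing bound [4, Theorem 2.7.11]. We do not claim that its constant is optimal.

**Corollary 2.** *Let $\Pi_0=\{\mathcal G\},\Pi_1,\dots,\Pi_K$ be nested with $|\Pi_k|\le2^{2^k}$, and let $A_k(g)\in\Pi_k$ contain $g$. Assume the three bounds in (P), with $\delta_k$ replaced by numbers $\delta(A)>0$ that are nonincreasing along branches. Then (3) and the first inequality in (4) hold, under their respective assumptions, with $\gamma$ and $\Gamma(0)$ replaced by*
$$
\sqrt{2\log2}\ \max_g\sum_{k<K}2^{k/2}\delta(A_k(g)).
$$

**Proof.** Put $a=\sqrt{32\log2}$. For $g\in B\in\Pi_K$ and $k<K$, let $t_k=a2^{k/2}/\delta(A_k(g))$, and put $t_{-1}=0$ and $t_K=\infty$. Set $A^p(B)=A_k(g)$ for $t_{k-1}<p\le t_k$. Since $t_0,\dots,t_k$ depend only on $A_k(g)$, this defines refining partitions.

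Give weight $1$ to the cell of level $0$ and weight $2^{-2^{k+1}}$ to each cell of level $k\ge1$. For each $p$, the weights sum to at most one. On $\Omega_0$,
$$
\Gamma_B(0)\le\sum_{k<K}\Big(\frac{2^{k+2}\log2}{t_k}+\frac{t_k\delta(A_k(g))^2}8\Big)=\sqrt{2\log2}\sum_{k<K}2^{k/2}\delta(A_k(g)).
$$
Insert this in (8) and repeat the proofs of (b) and (c). □

The lower bounds are built from independent Poisson processes on disjoint mark sets. A *block with parameters $(b,m,a)$* has mark set $\{-1,1\}^m$, uniform intensity with total mass $b$ on $[0,T]$, and the $m$ integrands $\xi\mapsto a\xi_j$. Each integrand has $\nu$-integral zero. The maximum of the $m$ stochastic integrals at time $T$ is distributed as $aY(b,m)$. Here $Y(b,m)$ is the maximum of $m$ independent simple random walks at a common independent Poisson time $N$ of mean $b$. Note that $\mathsf EY(b,m)\ge0$.

**Lemma 3.** *(i) If $u\to\infty$ and $u/b\to0$, then $\mathsf P(Y(b,1)\ge\sqrt{2bu})\ge e^{-(1+o(1))u}$.*

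*(ii) If $m\to\infty$ and $(\log m)/b\to0$, then $\mathsf P(Y(b,m)\ge\zeta\sqrt{2b\log m})\to1$ for each $\zeta\in(0,1)$, and $\mathsf EY(b,m)\ge(1-o(1))\sqrt{2b\log m}$.*

**Proof.** With probability tending to one, $|N-b|\le b^{2/3}$. Uniformly in such $N$, (F3) shows that one walk is at least $\sqrt{2bu}$ at time $N$ with conditional probability $e^{-(1+o(1))u}$. This proves (i). For $u=\zeta^2\log m$, that probability is $m^{-\zeta^2+o(1)}$, so conditional independence gives the first part of (ii). The second part follows because the negative part of $Y(b,m)$ has mean at most $\sqrt b$. □

**Proof of Theorem 4.** Fix $\lambda>0$. Put $q_k=\inf\{p\ge\lambda:k(p)\ge k\}$ for $0\le k\le K$, and $q_{K+1}=\infty$. Then $q_0=\lambda$, and $k(p)=k$ on $(q_k,q_{k+1})$. Define $d=d_{-1}\ge0$ by $F(\lambda)=\lambda^2d^2/8$. For $0\le k\le K$, put
$$
d_k=\min(\delta_k,d),\qquad s_k=\tfrac12\sqrt{d_{k-1}^2-d_k^2},\qquad\chi_k=\tfrac12q_k^2s_k^2 .
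$$
For $p\ge\lambda$ we have $\delta_{k(p)}\le\delta_{k(\lambda)}\le d$. Hence $F'(p)=pd_k^2/4=p\sum_{j>k}s_j^2$ on $(q_k,q_{k+1})$, and so
$$
F(p)=\frac12\sum_{j=0}^Ks_j^2\min(p,q_j)^2\qquad(p\ge\lambda).
$$
It follows that
$$
\sum_{j\le k}\chi_j\le H_k,\qquad\sum_{j=0}^Ks_j\sqrt{2\chi_j}=\sum_{j=0}^Kq_js_j^2=\Gamma(\lambda)+\frac{\lambda d^2}8 .\tag{11}
$$
The second statement is obtained by integrating $F(p)/p^2$. For the first, if $\delta_k>d$, the sum is zero. If $\delta_k\le d$, use
$$
\sum_{j\le k}\chi_j+\frac{q_k^2\delta_k^2}8=F(q_k)\le H_k+\frac{q_k^2\delta_k^2}8 .
$$

(a) Let $\lambda$ attain the minimum in $Q(x)$, and put $s_*=\sqrt{2x}/\lambda$. The first-order condition is $\sigma^2=s_*^2+d^2/4$. Together with (11), it gives
$$
Q(x)=r+s_*\sqrt{2x}+\sum_{k=0}^Ks_k\sqrt{2\chi_k}.
$$
Choose $\zeta\in(0,1)$ with $\zeta^2Q(x)>y$. Take the following independent pieces:

- for each $k$, a block with parameters $(n^2,\lfloor e^{n\chi_k}\rfloor,\zeta s_k/\sqrt n)$;
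- one extra block with parameters $(n^2,1,\zeta s_*/\sqrt n)$;
- a Poisson process of total mass $n^2$ with uniform marks in $[0,1]$, with integrands $(r/n)\mathbf 1_S$ for finite $S\subset[0,1]$.

An index $g$ selects one integrand on each piece. Let $\Pi_k$ record the selections in blocks $0,\dots,k$, and use pointwise infima and suprema as brackets. By (11), $\log|\Pi_k|\le nH_k$. For $A\in\Pi_k$ and $B\in\Pi_K$,
$$
(W^g)^2*\nu_T=\zeta^2n\sigma^2,\qquad D_A^2*\nu_T\le\zeta^2nd_k^2+r^2,\qquad D_B*\nu_T=nr .
$$
Since $\delta_k>0$ for $k<K$, both $(\mathrm P_n)$ and $|W^g|\le\kappa$ hold for large $n$.

The supremum over $g$ is the sum of the suprema over the pieces. With probability tending to one, block $k$ contributes at least $\zeta^2ns_k\sqrt{2\chi_k}$, by Lemma 3(ii). The last piece contributes $r/n$ times its number of points, which is at least $\zeta^2nr$ with probability tending to one. By Lemma 3(i) with $u=\zeta^2nx$, the extra block contributes at least $\zeta^2ns_*\sqrt{2x}$ with probability at least $e^{-(1+o(1))\zeta^2nx}$. By independence, for large $n$,
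$$
\mathsf P\big(\sup_gX_T^g\ge\zeta^2nQ(x)\big)\ge e^{-(1+o(1))\zeta^2nx}>e^{-nx}.
$$

(b) Choose $\lambda>0$ and $\zeta\in(0,1)$ with $r+\zeta\Gamma(\lambda)>y$, and omit the extra block. Since $H_0=0$, we have $d\le\delta_0\le2\sigma$, so $(\mathrm P_n)$ again holds for large $n$. Lemma 3(ii) and (11) give $\mathsf E\sup_gX_T^g\ge n(r+\zeta\Gamma(\lambda)-o(1))$.

(c) For $k\ge2$, put $\varepsilon_k=\sqrt\beta/(k+1)$ and $w_k=1/(k\log^2k)$. For $k\ge3$, define $a_k>0$ by $4a_k^2w_k=\varepsilon_{k-1}^2-\varepsilon_k^2$. This difference is asymptotic to $2\beta/k^3$, so $a_k\to0$. Choose $k_0\ge2$ such that $\sum_{k>k_0}w_k\le1$ and $a_k\le\kappa$ for $k>k_0$.

For $k>k_0$, take independent time-homogeneous blocks with parameters $(Tw_k,m_k,a_k)$, where $m_k=\lfloor e^{2k-1}\rfloor$. An index selects one integrand in every block. For $\varepsilon\ge\varepsilon_{k_0}$, let $\Pi(\varepsilon)$ be trivial. For $k>k_0$ and $\varepsilon_k\le\varepsilon<\varepsilon_{k-1}$, let $\Pi(\varepsilon)$ record the selections up to block $k$. Then
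$$
\log N_\Pi(\varepsilon)\le k^2\le\beta/\varepsilon^2,\qquad D_A^2*\nu_T=T\varepsilon_k^2\le T\varepsilon^2 .
$$
The trivial partition has $D_A^2*\nu_T=T\varepsilon_{k_0}^2$. Thus Corollary 1 applies with $b=T$ and gives the upper bound.

Uniformly for $\log T\le k\le\sqrt T/\log^2T$, we have $m_k\to\infty$ and $(\log m_k)/(Tw_k)\le2/\log^2T$. By Lemma 3(ii), the expected contribution of such a block is at least
$$
(1-o(1))\,a_k\sqrt{4Tw_kk}=(1-o(1))\frac{\sqrt{2\beta T}}k .
$$
The other blocks have nonnegative expected contributions. The sum of $1/k$ over this range is $(\frac12+o(1))\log T$, which gives the lower bound.

Finally, if (4) held with $\zeta J$, the proof of Corollary 1 would give the upper bound $(\zeta+o(1))\sqrt{\beta T/2}\,\log T$. Hence $\zeta\ge1$. □

## 4. Applications

Let $(Y_i)_{i\ge1}$ be an adapted sequence, and let $\mu$ place a point at each $(i,Y_i)$. Then $\nu(\{i\},dx)=\mathsf P(Y_i\in dx\mid\mathcal F_{i-1})$, and
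$$
X_n^f=\sum_{i=1}^n\big(f(Y_i)-\mathsf E[f(Y_i)\mid\mathcal F_{i-1}]\big).
$$
Theorem 3 allows jumps of $\nu$, so it applies to these sums with the same constants. We record the i.i.d. case in terms of ordinary bracketing numbers. Put
$$
c_0=\frac{2\sqrt2}{\log5}<1.76 .
$$

**Theorem 5.** *Let the $Y_i$ be i.i.d. with law $P$, and let $\mathcal C\subset L^2(P)$. Let $e^{\mathcal H(\varepsilon)}$ be the least number of brackets of $L^2(P)$ width at most $\varepsilon$ that cover $\mathcal C$. If $\int_0^\infty\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon<\infty$, then*
$$
\mathsf E\sup_{f\in\mathcal C}X_n^f\le c_0\sqrt n\int_0^\infty\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon .
$$
*Suppose also that $f\le\kappa$ and $Pf^2\le s^2$ for all $f\in\mathcal C$, where $\kappa,s>0$. For $\delta,x>0$, put $\gamma=c_0\sqrt n\int_0^\delta\sqrt{\mathcal H(\varepsilon)}\,d\varepsilon$ and $x'=x+\mathcal H(\delta)$. Then*
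$$
\mathsf P\Big(\max_{j\le n}\sup_{f\in\mathcal C}X_j^f>\gamma+\sqrt{2(ns^2+\kappa\gamma)x'}+\frac{\kappa x'}3\Big)\le e^{-x}.
$$

**Proof.** Split $\mathcal C$ into $e^{\mathcal H(\delta)}$ parts, each contained in a bracket of width at most $\delta$. On each part, use the profile preceding (10) with $b=n$, and the partitions induced by minimal bracket covers. Condition (P) holds with $r=n\eta$. Apply Theorem 3(d) with $x'$ in place of $x$, and take a union bound over the parts. Letting the mesh and then $\eta$ tend to zero gives the tail bound. For the expectation, take $\delta$ so large that $\mathcal H(\delta)=0$, and use (4) in the same way. □

**Remark 3.** The corresponding entropy terms carry the constant $27$ in [2, Theorem 6.8] and $14\sqrt6$ in [3, Theorem 7]. The latter multiplies a dyadic sum and bounds the two-sided supremum. Those results allow a Bernstein moment condition, whereas our tail bound assumes $f\le\kappa$.

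Proposition 1 needs no boundedness, which is useful for likelihood ratios. Let $\{f_\theta:\theta\in\Theta\}$ be densities, and let $Y_1,Y_2,\dots$ be i.i.d. with density $f_0=f_{\theta_0}$. For nonnegative integrable functions, the Kakutani–Hellinger distance is given by $h^2(l,u)=\frac12\int(\sqrt u-\sqrt l)^2$.

**Theorem 6.** *Let $e^{\mathcal H(\varepsilon)}$ be the least number of brackets $[l,u]$ with $l\ge0$ and $h(l,u)\le\varepsilon$ that cover the model. Suppose that $\hat\theta$ satisfies $\prod_{i\le n}f_{\hat\theta}(Y_i)\ge\prod_{i\le n}f_0(Y_i)$. If $0<\eta<\delta$ and $\mathcal H(\eta)<\infty$, then for $x>0$,*
$$
\mathsf P\Big(h^2(f_{\hat\theta},f_0)>\frac{2(x+\mathcal H(\delta))}n+\frac{2c_0}{\sqrt n}\int_0^\delta\sqrt{\mathcal H(\varepsilon\vee\eta)}\,d\varepsilon+\sqrt2\,\eta\Big)\le e^{-x}.
$$

**Proof.** We use a variant of the averaging device of Birgé and Massart [22]. Put
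$$
W^\theta=\log\frac{1+\sqrt{f_\theta/f_0}}2
$$
on $\{f_0>0\}$, and $W^\theta=0$ elsewhere. On $\{f_0>0\}$ we have $W^\theta\ge\frac14\log(f_\theta/f_0)$. Hence
$$
W^{\hat\theta}*\mu_n\ge0,\qquad(e^{W^\theta}-1)*\nu_n=-\frac n2h^2(f_\theta,f_0).\tag{12}
$$
The same transformation maps a Hellinger bracket of size $\varepsilon$ to a bracket $[L,U]$ with $e^L\ge\frac12$ and $(e^U-e^L)^2*\nu_n\le n\varepsilon^2/2$. It follows that
$$
\frac12(e^{U/2}-e^{L/2})^2*\nu_n\le\frac{n\varepsilon^2}8,\qquad(e^U-e^L)*\nu_n\le\frac{n\varepsilon}{\sqrt2}.\tag{13}
$$

Split $\Theta$ into $e^{\mathcal H(\delta)}$ parts, each contained in a bracket of size $\delta$. On each part, take the profile preceding (10) with $b=n$. Make the partitions and brackets nested as in the proofs of Theorem 3(d) and (a). Apply Proposition 1 to the upper brackets of the finest cells, with uniform weights and the minimizing level for each $p$. By (13) and Lemma 2, the integral in (5) is at most $\tilde\Gamma(1)\le2J/\log5$. Thus, for every $\theta$ in this part,
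$$
W^\theta*\mu_n-(e^{W^\theta}-1)*\nu_n\le\log M_n+\frac{2J}{\log5}+\frac{n\eta}{\sqrt2}.
$$
By (F1), with probability at least $1-e^{-x}$ we have $\log M_n<x+\mathcal H(\delta)$ on all parts. Combine this with (12), and let the mesh tend to zero in (10). □

**Remark 4.** Bounds of this type were obtained by Birgé and Massart [22], Wong and Shen [23] and van de Geer [6]. Theorem 6 provides small explicit constants and needs no peeling. It uses the global entropy of the model, so it does not replace bounds based on local entropy.

## 5. Conclusions

For nested bracketed partitions, the supremum of a family of marked point process integrals is governed by the functional $\Gamma$. The resulting expectation bound is asymptotically attained for every profile, and the constant $\sqrt2$ in front of the entropy integral is optimal. For integrands bounded above, the tail bound (2) has the optimal exponent in the limit of small jumps. Deterministic integrands of Poisson processes attain these bounds, so dependence on the past does not enlarge the worst case to first order.

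Two questions remain open. For partitions that are not nested, we have shown only that the best constant in front of the entropy integral lies between $\sqrt2$ and $2\sqrt2/\log5$. For a fixed jump bound $\kappa$ and a general profile, we have not determined the exact worst-case exponent.
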